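# When Is the Explanation of a Linear RNN a Linear RNN? Memory Gaps and Parallel Verification for SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP values of a Tensor Train again form a Tensor Train, but its bond dimension grows with the number of features. For a linear RNN, which accepts inputs of every length, this gives infinitely many trains of increasing size. We study this family as a single object, under any hidden Markov background. First, we show that identities between SHAP values can be verified on *all inputs of all lengths* in NC², although the explanation is usually not a finite-state function. Second, we prove a *memory gap*: either one linear RNN of polynomial size outputs every SHAP value, or explaining the inputs of length at most $n$ takes $\Theta(n)$ states. The first case holds exactly when only finitely many primes divide the denominators of the SHAP values, and it can be recognized in polynomial time. Finally, for i.i.d. backgrounds, we describe all models with finite-memory explanations and prove a bounded-versus-linear gap for the bond dimension of the SHAP tensor itself.

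## 1 Introduction

SHAP [12] divides a prediction among the input features. Computing it exactly is hard for many models [26], which has prompted a search for expressive classes that avoid this hardness [14, 15]. Marzouk, Bassan and Katz [13] showed that Tensor Trains (TTs) are such a class. When the model and the background distribution are TTs on $n$ features, their *Marginal SHAP Tensor* is a TT too, at the cost of a factor $n^2$ in the bond dimension. Any single explanation can then be computed in NC².

**Linear RNNs.** That result covers a linear RNN by unrolling it to a window of length $n$. The RNN, however, is one finite object defined at every length, while the construction returns a larger train for each $n$. We ask whether this growth is real. Is the explanation of a linear RNN again a linear RNN? If it is not, how much memory does it need, and can we still reason about all its values at once?

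**Contributions.** We prove the following.

1. **Verification at all lengths.** Whether two linear RNNs, each with its own hidden Markov background, have equal SHAP values on a given regular set of queries is decidable in NC² (Theorem 1). Inequalities, in contrast, are undecidable.
2. **A memory gap with an arithmetic criterion.** An exact explainer needs either a number of states polynomial in the model size and independent of $n$, or $\Theta(n)$ states. In the first case finitely many primes occur in the denominators of SHAP values. In the second, all but finitely many do. The case can be decided in polynomial time (Theorem 2).
3. **A finer picture for i.i.d. backgrounds.** Memory is finite exactly when the SHAP values are the leave-one-out scores of another linear RNN. Even if a separate TT is allowed for each length, a bounded-versus-linear gap remains (Theorem 3).

**Why do automata algorithms not already apply?** A SHAP value is the integral of a weighted automaton that depends on a parameter. Integration usually destroys the finite rank on which equivalence algorithms rely [9, 25]. It also creates cancellations: infinitely many integrals can vanish although none of the integrands does. We control these cancellations by reducing arbitrary inputs to periodic ones and then studying the logarithmic terms of a generating function.

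The main text gives the statements and proof outlines. The appendix contains the full proofs and a discussion of earlier work.

## 2 Preliminaries

**Notation.** For matrices $A_\sigma$ indexed by letters, we write $A_w=A_{w_1}\cdots A_{w_n}$. Words are ordered by length and then lexicographically. The order $\operatorname{ord}G$ of a series is its least exponent with a nonzero coefficient. Denominators refer to fractions in lowest terms.

**Complexity classes.** NC² consists of the problems solved by uniform bounded fan-in circuits of polynomial size and depth $O(\log^2 n)$. It is contained in P and contains powering and inversion of rational matrices [4].

**Shapley values.** Let $\Sigma$ be a finite alphabet, $M:\Sigma^n\to\mathbb Q$ a model, and $P$ a distribution on $\Sigma^n$. As in [13], we use the marginal value function $V(S)=\mathbb E_{x'\sim P}\,M(x_S,x'_{\bar S})$ and set
$$\phi_i(M,x,P)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(V(S\cup\{i\})-V(S)\bigr).$$

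## 3 Linear RNNs, Backgrounds and Explainers

**Linear RNNs.** A linear RNN of size $r$, or weighted automaton, computes $M(x)=a^\top A_xb$ with $r\times r$ matrices $A_\sigma$. The second-order linear RNNs of [13] take this form after adding one constant coordinate (see also [22]).

**Backgrounds.** A hidden Markov model (HMM) with $h$ states assigns the probability $P(x)=\pi^\top P_x\mathbf 1$. Here $\pi$ is a probability vector, the matrices $P_\sigma$ are nonnegative, and $\sum_\sigma P_\sigma$ is stochastic. The case $h=1$ gives the i.i.d. backgrounds, including the uniform distribution and constant baselines. Models and backgrounds have rational parameters.

**Explainers.** Let $\Gamma=\Sigma\cup\dot\Sigma$, where $\dot\Sigma$ is a dotted copy of $\Sigma$. The *query* $\langle x,i\rangle$ is the word $x$ with its $i$-th letter dotted. The *SHAP series* $\Phi_{M,P}:\Gamma^*\to\mathbb Q$ maps $\langle x,i\rangle$ to $\phi_i(M,x,P)$ and every other word to $0$. Its restriction to $\Gamma^n$ is the Marginal SHAP Tensor of [13], with the feature index written as a mark at its position.

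We measure its size in two ways.

- $\mathrm{mem}(n)$ is the least size of a linear RNN over $\Gamma$, with real weights, that answers all queries of length at most $n$ correctly. We call such an RNN an *explainer*.
- $\mathrm{bond}(n)$ is the least bond dimension of a TT for $\Phi_{M,P}$ on $\Gamma^n$. It equals the largest rank, over the cuts $k$, of the matrix $(\Phi_{M,P}(uv))_{|u|=k,\,|v|=n-k}$ [18].

## 4 SHAP at All Lengths: A General Framework

An *integral automaton* of size $d$ consists of vectors $\alpha,\beta\in\mathbb Q^d$ and matrices $B_\gamma\in\mathbb Q[t]^{d\times d}$ with entries of degree at most one. It computes
$$\Phi(w)=\int_0^1\alpha^\top B_w(t)\,\beta\,dt .$$
Owen's integral formula [19] places SHAP in this class.

**Proposition 1.** *The SHAP series of a linear RNN of size $r$ under an HMM with $h$ states is computed by an integral automaton of size $2rh$.*

We analyze integral automata in two steps.

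**Step 1: Reducing to periodic words.** Call $w$ *reduced* if $B_w$ is not a $\mathbb Q$-linear combination of the matrices of smaller words.

**Lemma 1.** *Every reduced word has the form $uz^ev$ with $|u|\le 2d^2$, $1\le|z|\le 2d^2$ and $|v|\le 4d^2$.*

**Step 2: Analyzing one periodic family.** For words $x,z,y$, summing a geometric series gives
$$\sum_{e\ge0}\Phi(xz^ey)\,s^e=\int_0^1\frac{\alpha^\top B_x\operatorname{adj}(I-sB_z)B_y\beta}{\det(I-sB_z)}\,dt. \tag{1}$$
The next lemma, our main tool, describes such integrals.

**Lemma 2.** *Let $U,Q\in\mathbb C[t,s]$, where $Q(t,0)=1$ and $Q$ has degree at most $D\ge1$ in each variable. Put $G(s)=\sum_eG_es^e=\int_0^1U/Q\,dt$.*

- *(a) If $G\ne0$ and $U$ has degree at most $N$ in each variable, then $\operatorname{ord}G=O(D^3(N+D))$.*
- *(b) There are $e_0=O(D^3)$ and numbers $c_e\in\mathbb C$, depending only on $Q$ and $D$, such that $G_{e_0}=\sum_{e<e_0}c_eG_e$ whenever $\deg_sU\le D$ and $G$ is a rational function.*
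- *(c) If $U,Q\in\mathbb Q[t,s]$ and $G$ is not a rational function, then every sufficiently large prime $p$ divides the denominator of some $G_e$ with $e=O(p)$.*

*The implied constants in (a) and (b) are absolute. Those in (c) depend on $U$ and $Q$.*

Part (b) places no bound on the degree of $U$ in $t$. A single recurrence therefore serves all contexts $x,y$ in (1), however long they are.

## 5 Verifying Explanations and Measuring Their Memory

### 5.1 Parallel verification at all lengths

> **SHAP Verification (Problem Statement).** Given linear RNNs $M,M'$, HMMs $P,P'$ and a nondeterministic finite automaton over $\Gamma$, decide whether $\phi_i(M,x,P)=\phi_i(M',x,P')$ for every query $\langle x,i\rangle$ that the automaton accepts.

Taking $M'=0$ asks, for instance, whether a given token ever receives attribution in a given kind of context. Taking $M'=M$ asks whether replacing the background changes any explanation.

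**Theorem 1.** *SHAP Verification is in* NC². *If the identity fails, it fails on a query of length $O(d^{14})$. Here $d=2q(rh+r'h')$, where $r,r'$ are the sizes of the RNNs and $h,h',q$ are the numbers of states of the HMMs and the automaton.*

*Proof sketch.* The difference of the two sides is an integral automaton. Its least nonzero word is reduced, so it lies in a periodic family, and Lemma 2(a) finds a short nonzero word in that family. A sum of squares tests all short words at once (Appendix D.1).

### 5.2 The memory gap

**Theorem 2.** *Let $M$ be a linear RNN of size $r$, let $P$ be an HMM with $h$ states, and put $d=2rh$. Exactly one of the following holds.*

1. ***Finite memory.*** *One explainer of size $O(d^{12})$, with rational weights, is correct at every length. Only finitely many primes divide denominators of SHAP values.*
2. ***Linear memory.*** *For all large $n$ we have $\Omega(n/d^{11})\le\mathrm{mem}(n)\le d(n+1)$. Every large prime $p$ divides the denominator of a SHAP value of an input of length $O_{M,P}(p)$.*

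*A polynomial-time algorithm decides which case holds and, in the first case, constructs the explainer.*

*Proof sketch.* If all series (1) with short $z$ are rational, Lemmas 1 and 2(b) express every long word through smaller ones, which bounds the Hankel rank. Otherwise some series is not rational. Lemma 2(c) then supplies the primes, and Lemma 2(a) limits how long a small explainer can agree with that series (Appendix D.2).

The Shapley weights have every prime in their denominators, whereas a fixed rational RNN can produce only finitely many. This is an evident obstruction to a finite explainer. Theorem 2 shows that it is the only one.

## 6 A Fine-Grained Analysis for I.I.D. Backgrounds

Let the letters be drawn independently from a law $\mu$. Write $\mathbb E_i$ for averaging the $i$-th letter over $\mu$, and put $\bar A=\sum_\sigma\mu(\sigma)A_\sigma$.

**Theorem 3.** *For every linear RNN $M$ and every i.i.d. background:*

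1. ***Normal form.*** *Memory is finite if and only if there is a linear RNN $g$ such that $M-\sum_i(g-\mathbb E_ig)$ depends only on the input length. In that case $\phi_i=g-\mathbb E_ig$.*
2. ***Fixed-length gap.*** *Either $\mathrm{bond}(n)=O(1)$, or $\mathrm{bond}(n)=\Theta(n)$ on an infinite set of lengths with bounded gaps.*

The restriction on lengths is needed because $M$ may, for example, vanish at odd lengths.

*Proof sketch.* Both parts pass to the potential of Hart and Mas-Colell [6]. Its Fourier coefficients are those of $M$ divided by their degree. The division either preserves bounded rank, or produces linearly many rows with distinct poles, and these rows are independent (Appendix E).

**Proposition 2.** *(a) If, for some letter $\sigma$, the matrix $A_\sigma-\bar A$ is diagonalizable and $a^\top(A_\sigma-\bar A)b\ne0$, then memory is linear.*

*(b) Under the uniform background on $\{0,1\}$, it is undecidable whether a given linear RNN has $\phi_1\ge0$ on all inputs that start with $1$.*

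**Key takeaways.** Linear memory is the generic case, by Proposition 2(a). Three regimes occur, already under the uniform background on bits.

1. **One explainer for all lengths.** Let $M(x)$ be $n/2$ if $x$ has no zero, $-1/2$ if it has exactly one, and $0$ otherwise. Memory is finite. Here $\phi_i=0$ whenever a letter other than $x_i$ is zero, although the integrand of Proposition 1 is never the zero polynomial.
2. **A small train at each length, but no finite explainer.** The signed parity $(-1)^{\sum_j x_j}$ has $\mathrm{bond}(n)\le2$ and linear memory.
3. **Growth that cannot be avoided.** Conjunction has $\mathrm{bond}(n)=\Theta(n)$, although the model and the background both have size one.

## 7 Limitations and Future Work

Our exponents are large and we have not optimized them. The results concern exact values and linear explainers, and approximate explainers may be much smaller. We prove the fixed-length gap only for i.i.d. backgrounds and give no algorithm for deciding it. Extending it to HMMs is open.

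## 8 Conclusion

The explanation of a linear RNN is usually not a linear RNN, but its size is tightly constrained. Its memory is bounded or linear, the primes in its denominators tell the two cases apart, and the distinction is efficiently decidable. In both cases, verifying infinitely many explanations lies in NC², the class that [13] established for computing one.

## References

1. D. Batenkov, G. Binyamini. Uniform upper bounds for the cyclicity of the zero solution of the Abel differential equation. *J. Differential Equations*, 2015.
2. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge, 2011.
3. D. Bertrand, F. Beukers. Équations différentielles linéaires et majorations de multiplicités. *Ann. Sci. ENS*, 1985.
4. S. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 1985.
5. B. Dwork, A. van der Poorten. The Eisenstein constant. *Duke Math. J.*, 1992.
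6. S. Hart, A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.
7. F. Heidari, G. Rabusseau. TN-SHAP-G: Graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540.
8. N. Jethani et al. FastSHAP: Real-time Shapley value estimation. *ICLR*, 2022.
9. S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. *LMCS*, 2013.
10. U. Kim, S. Lee. TT-FSI: Scalable faithful Shapley interactions via tensor-train. arXiv:2601.01903.
11. G. Krause, T. Lenagan. *Growth of Algebras and Gelfand–Kirillov Dimension*. AMS, 2000.
12. S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
13. R. Marzouk, S. Bassan, G. Katz. SHAP meets tensor networks: Provably tractable explanations with parallelism. *NeurIPS*, 2025.
14. R. Marzouk, S. Bassan, G. Katz, C. de la Higuera. On the computational tractability of the (many) Shapley values. arXiv:2502.12295.
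15. R. Marzouk, C. de la Higuera. On the tractability of SHAP explanations under Markovian distributions. arXiv:2405.02936.
16. M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.
17. M. Morse, G. Hedlund. Symbolic dynamics. *Amer. J. Math.*, 1938.
18. I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
19. G. Owen. Multilinear extensions of games. *Management Science*, 1972.
20. F. Pakovich, M. Muzychuk. Solution of the polynomial moment problem. *Proc. London Math. Soc.*, 2009.
21. G. Pólya. Arithmetische Eigenschaften der Reihenentwicklungen rationaler Funktionen. *J. reine angew. Math.*, 1921.
22. G. Rabusseau, T. Li, D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.
23. A. Salomaa, M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.
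24. A. Shirshov. On rings with identity relations. *Mat. Sbornik*, 1957.
25. W.-G. Tzeng. On path equivalence of nondeterministic finite automata. *Inform. Process. Lett.*, 1996.
26. G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR*, 2022.

# Appendix

Appendix A discusses related work, and Appendix B states the classical results that we use. Appendices C, D and E prove the results of Sections 4, 5 and 6.

## A Extended Related Work

**SHAP for automata and tensor networks.** The closest work is [13], which builds on the polynomial-time algorithms for weighted automata in [14, 15]. Later papers use tensor networks for surrogate models and interaction indices [7, 10]. All of these treat one number of features at a time. Our upper bound $d(n+1)$ is quadrature applied to Owen's integral, an idea used for product games in [16]. Explainers that output SHAP values directly were proposed, in approximate form, in [8]. We know of no earlier decision procedure or gap theorem for SHAP across all lengths.

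**Equivalence and moment problems.** For integral automata that do not depend on $t$, parallel equivalence testing is known [9, 25]. Characterizing when $\int_0^1f(t)^eg(t)\,dt=0$ for all $e$, with scalar polynomials $f,g$, is the polynomial moment problem [20]. Batenkov and Binyamini [1] bound the index of its first nonzero moment polynomially. Appendix D.1 gives such a bound for arbitrary words in noncommuting matrices.

**Techniques.** Lemma 1 adapts the Morse–Hedlund argument [17] as it is used in Bergman's gap theorem [11]. Lemma 2(a) uses the Wronskian method for multiplicity estimates [3]. Lemma 2(c) is in the spirit of Pólya's theorem that an integer power series with a rational derivative is rational [21].

## B Background

**(F1) Hankel matrices [2].** A function $\Phi:\Gamma^*\to\mathbb Q$ is computed by a linear RNN if and only if its Hankel matrix $(\Phi(uv))_{u,v}$ has finite rank $m$. This rank is attained on words of length at most $m$. Let $H$ be a nonsingular $m\times m$ submatrix, with rows $u$ and columns $v$. Then $\Phi$ is computed by the initial row $(\Phi(v))_vH^{-1}$, the transitions $(\Phi(u\gamma v))_{u,v}H^{-1}$ and the final vector $(\Phi(u))_u$.

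**(F2) Exponential polynomials [2].** Consider $\sum_\lambda p_\lambda(j)\lambda^j$, with distinct nonzero $\lambda$ and polynomials $p_\lambda$ satisfying $\sum_\lambda(1+\deg p_\lambda)\le m$. If it vanishes at $m$ consecutive integers, then every $p_\lambda$ is zero. In several variables, an exponential polynomial is a finite sum $\sum_\chi p_\chi\chi$ over distinct characters $\chi:\mathbb Z^f\to\mathbb C^*$. If some $p_\chi\ne0$, induction on $f$ gives a constant $C$ such that the sum is nonzero somewhere in every integer cube of side $C$.

**(F3) Eisenstein's theorem [5].** The coefficients of a Puiseux series algebraic over $\mathbb Q(s)$ lie in one number field. Outside a finite set of primes, they are all integral.

**(F4) Shirshov's height theorem, for matrices [24].** Given finitely many square matrices $C_\gamma$ over a commutative $\mathbb Q$-algebra, there are nonempty words $z_1,\dots,z_f$ such that the matrices of the words $z_1^{e_1}\cdots z_f^{e_f}$, $e_j\ge0$, span all $C_w$ over $\mathbb Q$.

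**(F5) Nonnegativity [23].** It is undecidable whether a rational weighted automaton on two letters takes only nonnegative values.

## C Proofs for the General Framework

### C.1 Proof of Proposition 1

Put $X_\sigma=A_\sigma\otimes\sum_\tau P_\tau$ and $Y=\sum_\tau A_\tau\otimes P_\tau$. Summing over the background word gives
$$V(S)=(a\otimes\pi)^\top Z_1\cdots Z_n\,(b\otimes\mathbf 1),$$
where $Z_j=X_{x_j}$ for $j\in S$ and $Z_j=Y$ otherwise.

The Shapley weight of $S$ equals $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$. Hence $\phi_i$ is the integral of the same product with $X_{x_i}-Y$ at position $i$ and $T_{x_j}=tX_{x_j}+(1-t)Y$ at each other position $j$. Take
$$B_\sigma=\begin{pmatrix}T_\sigma&0\\0&T_\sigma\end{pmatrix},\quad B_{\dot\sigma}=\begin{pmatrix}0&X_\sigma-Y\\0&0\end{pmatrix},\quad \alpha=\begin{pmatrix}a\otimes\pi\\0\end{pmatrix},\quad\beta=\begin{pmatrix}0\\b\otimes\mathbf 1\end{pmatrix}.$$
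This computes $\phi_i$ on words with exactly one dot and $0$ on all others. ∎

The same block construction turns an explainer of size $m$ into one of size $2m$ that vanishes on all words that are not queries.

### C.2 Proof of Lemma 1

Concatenation preserves the order on words, so factors of reduced words are reduced. The matrices of reduced words are linearly independent over $\mathbb Q$. Thus at most $d^2(k+1)$ reduced words have length at most $k$.

Let $w$ be reduced. If it had at least $j+1$ distinct factors of each length $j\le2d^2$, it would have at least $(d^2+1)(2d^2+1)$ factors of these lengths, which is too many. So for some $1\le k\le2d^2$, it has at most $k$ factors of length $k$. If $|w|<2k$, take $v=w$, $u$ empty and $e=0$.

Otherwise consider the positions $1,\dots,|w|-k+1$, of which there are more than $k$. For $0\le j\le k$, let $n_j$ count the distinct factors of length $j$ that start at these positions. Since $1=n_0\le\dots\le n_k\le k$, we have $n_j=n_{j+1}$ for some $j<k$.

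The length-$j$ factor at such a position therefore determines the length-$(j+1)$ factor there. In particular, it determines the letter at that position and the length-$j$ factor at the next position. So the length-$j$ factors evolve deterministically in a set of at most $k$ elements, and $w_1\cdots w_{|w|-k+1}$ has preperiod and period at most $k$. The last incomplete period and the final $k-1$ letters form $v$. ∎

### C.3 Proof of Lemma 2

**Roots and their orders.** Write $Q=\ell(s)\prod_j(t-\tau_j)^{m_j}$, where the $\tau_j$ are distinct Puiseux series in $s$. There are at most $D$ of them. Since $Q(t,0)=1$, each has negative order.

Let $K$ be the Galois extension of $\mathbb C(s)$ that they generate. For each $c\in\mathbb C\cup\{\infty\}$, embed $K$ in the Puiseux series in $s-c$, or in $1/s$ when $c=\infty$. At $c=0$ use the given embedding. Let $v_c$ be the resulting order.

Let $\mathcal F$ consist of $s$, $\ell$, and all $\tau_j$, $\tau_j-1$ and $\tau_j-\tau_k$ with $j\ne k$. Put
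$$\eta_c=\max_{f\in\mathcal F}|v_c(f)|,\qquad \mathcal C=\{c:\eta_c>0\}\supseteq\{0,\infty\}.$$
Every member of $\mathcal F$ is a nonzero root $y$ of
$$(y-s)(y-\ell)\,Q(y,s)\,Q(y+1,s)\operatorname{Res}_t\bigl(Q(t,s),Q(t+y,s)\bigr),$$
a nonzero polynomial of degree $O(D^2)$ in $s$. By the Newton polygon, $\eta_\infty$ is at most this degree. For finite $c$, $\eta_c$ is at most the order at $c$ of the product of its highest and lowest nonzero coefficients in $y$. Hence
$$|\mathcal C|+\sum_c\eta_c=O(D^2). \tag{2}$$
At $c\notin\mathcal C$ the roots have distinct finite values, so they are ordinary power series in $s-c$, and all members of $\mathcal F$ are units.

**Partial fractions.** Write
$$U/Q=\Pi(t)+\sum_{j}\sum_{l=1}^{m_j}\kappa_{jl}(t-\tau_j)^{-l},$$
with $\Pi$ a polynomial, and put $\kappa_j=\kappa_{j1}$. Integrating for small $s\neq 0$ gives
$$G=R+\sum_j\kappa_jL_j,\qquad L_j=\log(1-1/\tau_j), \tag{3}$$
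where
$$R=\int_0^1\Pi\,dt+\sum_j\sum_{l\ge2}\kappa_{jl}\frac{(1-\tau_j)^{1-l}-(-\tau_j)^{1-l}}{1-l}.$$
The element $R$ is Galois invariant, so $R\in\mathbb C(s)$.

Each $\kappa_{jl}$ is a Taylor coefficient at $\tau_j$, of order below $m_j$, of $U/(\ell\prod_{k\ne j}(t-\tau_k)^{m_k})$. Therefore:

> (∗) $\kappa_{jl}$ is a polynomial of degree at most $\deg_tU$ in $\tau_j$, at most $\deg_sU$ in $s$, and of total degree $O(D)$ in $1/\ell$ and the $1/(\tau_j-\tau_k)$.

Expanding at $t=\infty$ shows that the coefficients of $\ell\,\Pi$ are polynomials of degree at most $\deg_sU$ in $s$ and total degree at most $\deg_tU$ in the roots.

Choose a $\mathbb C$-basis $(\rho_k)$ of the span of the $\kappa_j$ from among them. Write $\kappa_j=\sum_k\theta_{kj}\rho_k$ and $\Lambda_k=\sum_j\theta_{kj}L_j$. Differentiating (3) $i$ times gives
$$G^{(i)}=g_i+\sum_k\rho_k^{(i)}\Lambda_k,\qquad g_i=R^{(i)}+\sum_j\sum_{l=1}^i\binom il\kappa_j^{(i-l)}L_j^{(l)}. \tag{4}$$
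Each $L_j'$ lies in $K$, and $g_i\in\mathbb C(s)$ by Galois invariance.

**Claim.** *If $\sum_j\theta_jL_j\in K$ for a complex vector $\theta$, then $\theta$ is a linear combination of integer vectors $\nu$ satisfying $\prod_j(1-1/\tau_j)^{\nu_j}=1$. Consequently $\sum_j\theta_jL_j=0$.*

*Proof.* The differential of an element of $K$ has residue zero at every place $\mathfrak q$. Hence $\sum_j\theta_j\operatorname{ord}_{\mathfrak q}(1-1/\tau_j)=0$ for all $\mathfrak q$. This system has integer coefficients, so its integer solutions $\nu$ span all its solutions. For such $\nu$, the product has no zeros or poles. It is therefore constant, and equal to its value $1$ at $s=0$. Taking logarithms gives $\sum_j\nu_jL_j=0$. ∎

In particular, the space of linear relations among the $L_j$ is spanned by integer vectors.

**Proof of (a).** Choose a basis of $\mathbb CG+\operatorname{span}(\rho_k)$ consisting of $G$ and some of the $\rho_k$. Let $W\ne0$ be its Wronskian, a determinant of size at most $D+1$.

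If $G\in\operatorname{span}(\rho_k)$, then $W$ is a constant multiple of $\det(\rho_k^{(i)})$. Otherwise (4) gives $W=\det(g_i\mid\rho_k^{(i)})$. In both cases $W\in K$. Every Galois automorphism fixes the $g_i$ and preserves $\operatorname{span}(\rho_k)$, so it multiplies $W$ by a constant. A power of $W$ thus lies in $\mathbb C(s)$, and
$$\sum_cv_c(W)=0.$$

By (∗) and the description of $\Pi$, both $R$ and the $\kappa_j$ have order at least $-O((N+D)\eta_c)$ at $c$. Differentiation lowers an order by at most one, and $v_c(L_j')\ge-1$. So at $c\in\mathcal C$, all entries of the two determinants above have order at least $-\lambda_c$, where $\lambda_c=O((N+D)\eta_c+D)$. At other points they have nonnegative order.

It follows that $v_c(W)\ge-(D+1)\lambda_c$ on $\mathcal C$, and $v_c(W)\ge0$ elsewhere. At $c=0$, the column of $G$ in the original Wronskian gives the bound $v_0(W)\ge\operatorname{ord}G-D-D\lambda_0$. Summing over $c$ and using (2),
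$$\operatorname{ord}G\le D+(D+1)\sum_{c\in\mathcal C}\lambda_c=O(D^3(N+D)).\qquad∎$$

**Proof of (b).** Suppose that $G$ is rational. The Wronskian of the $\rho_k$ is nonzero, so solving (4) shows that every $\Lambda_k$ lies in $K$. By the Claim, $G=R$.

Fix $c$. For a nonzero Puiseux series $f$ at $c$, let $\operatorname{Log}f$ be the formal logarithm of $f$ divided by its leading monomial. This map turns products into sums, and its values have positive order. By the Claim, $\sum_j\theta_{kj}\operatorname{Log}(1-1/\tau_j)=0$ for every $k$. Therefore, as series at $c$,
$$G=R+\sum_j\kappa_j\operatorname{Log}(1-1/\tau_j). \tag{5}$$

Call $j$ *near* if $v_c(\tau_j)\ge0$, and *far* otherwise. For near $j$, positive powers of $\tau_j$ create no pole. So (∗) gives $v_c(\kappa_{jl})\ge-O(D\eta_c)$, whatever $\deg_tU$ is. The same bound then holds for all terms of (5) that belong to near roots, including those inside $R$.

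For far $j$, the series $\operatorname{Log}(1-1/\tau_j)$ is the usual logarithmic series in $1/\tau_j$. Hence the remaining terms of (5) form the termwise integral over $[0,1]$ of the expansion in powers of $t$ of
$$F=\Pi+\sum_{j\text{ far}}\sum_l\frac{\kappa_{jl}}{(t-\tau_j)^l}=\frac UQ-\sum_{j\text{ near}}\sum_l\frac{\kappa_{jl}}{(t-\tau_j)^l}.$$

Extend $v_c$ to $K(t)$ by the Gauss valuation, which assigns to a polynomial the least order of its coefficients. We have $v_c(U)\ge-D\eta_c$, $v_c(Q)\le v_c(\ell)\le\eta_c$, and $v_c(t-\tau_j)=0$ for near $j$. The second expression for $F$ thus gives $v_c(F)\ge-O(D\eta_c)$.

The first expression writes $F$ as a polynomial divided by $\prod_{j\text{ far}}(1-t/\tau_j)^{m_j}$, which has Gauss valuation zero. So the coefficients of the expansion of $F$ have orders at least $v_c(F)$, and these orders tend to infinity. The termwise integral obeys the same bound. Altogether,
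$$v_c(G)\ge-CD\eta_c\quad\text{for every }c,$$
with an absolute constant $C$.

Put $f=\prod_{c\in\mathcal C\setminus\{0,\infty\}}(s-c)^{\lfloor CD\eta_c\rfloor}$. Since $G$ is regular at $0$, (2) shows that $f$ and $fG$ are polynomials of degree below some $e_0=O(D^3)$ that does not depend on $U$. The coefficient of $s^{e_0}$ in $fG$ vanishes and $f(0)\ne0$. This is the required relation. ∎

**Proof of (c).** Here $C$ denotes constants that do not depend on $p$. By (F3), the series $1/\tau_j$, $\kappa_j$ and $R$ lie in $\mathbb F((\xi))$, where $\xi$ is a root of $s$ and $\mathbb F$ is a Galois number field. They are integral at all large primes. The numbers $\theta_{kj}$ also lie in $\mathbb F$.

Since $G$ is not rational, some $\Lambda_k$ is nonzero. Let $\sigma\in\operatorname{Gal}(\mathbb F/\mathbb Q)$ act on coefficients, and put
$$\Lambda_{k,\sigma}=\sum_j\theta_{kj}\,\sigma(L_j).$$
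If $\Lambda_{k,\sigma}=0$, then $(\sigma^{-1}\theta_{kj})_j$ is a relation among the $L_j$. The relations are spanned by integer vectors, so $(\theta_{kj})_j$ is one too. Thus $\Lambda_k\ne0$ implies $\Lambda_{k,\sigma}\ne0$ for every $\sigma$.

Let $p$ be large. Choose a prime $\mathfrak p$ of $\mathbb F$ above $p$, with Frobenius automorphism $\sigma$. Consider $pL_j=-\sum_{l\ge1}(p/l)\tau_j^{-l}$ below degree $p^2$ in $\xi$. Only $l<p^2$ contributes, and modulo $\mathfrak p$ only multiples of $p$ survive. In these degrees,
$$pL_j\equiv-\sum_{1\le l<p}\tau_j^{-pl}/l\equiv(\sigma L_j)(\xi^p)\pmod{\mathfrak p}.$$
Let $Y_k$ be the reduction modulo $\mathfrak p$ of the part of $\Lambda_{k,\sigma}$ below degree $p$. By (3), below degree $p^2-C$ the series $pG$ is $\mathfrak p$-integral and reduces to
$$Y=\sum_k\rho_k(\xi)\,Y_k(\xi^p).$$

There are only finitely many $\sigma$, so for large $p$ some $Y_k$ has order at most $C$. In characteristic $p$, the derivation $d/d\xi$ annihilates $\xi^p$. Hence $Y^{(i)}=\sum_k\rho_k^{(i)}Y_k(\xi^p)$, with derivatives now taken in $\xi$. For large $p$, the Wronskian of the $\rho_k$ keeps its order modulo $\mathfrak p$. Cramer's rule then gives $\operatorname{ord}Y_k(\xi^p)\ge\operatorname{ord}Y-C$ for every $k$.

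Therefore $\operatorname{ord}Y\le Cp+C<p^2-C$. Some $pG_e$ with $e=O(p)$ is thus a unit at $\mathfrak p$, so $p$ divides the denominator of $G_e$. ∎

## D Verification and the Memory Gap

For $|z|\le2d^2$, Lemma 2 applies to (1) with $D=2d^3$. The numerator has degree below $d$ in $s$ and at most $|x|+|y|+D$ in $t$.

### D.1 Proof of Theorem 1

**Reduction to a zero test.** By Proposition 1 and a direct sum, $\Phi_{M,P}-\Phi_{M',P'}$ is computed by an integral automaton $(\alpha,B,\beta)$. Use the transitions of the finite automaton as new letters. Give a transition from state $i$ to state $j$ with label $\gamma$ the matrix $E_{ij}\otimes B_\gamma$, where $E_{ij}$ is a matrix unit. Tensor $\alpha$ and $\beta$ with the indicator vectors of the initial and final states.

The resulting integral automaton $\Phi$ has size $d$. On an accepting run it returns the difference of the two SHAP series at the run's label, and on other words it returns $0$. We must decide whether $\Phi=0$.

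**Short witnesses.** Suppose $\Phi\ne0$. Since $\Phi(w)$ is linear in $B_w$, the least word with $\Phi(w)\ne0$ is reduced. Write it as $uz^ev$ by Lemma 1. The series (1) for $u,z,v$ is nonzero, so by Lemma 2(a) its order is $O(D^4)=O(d^{12})$. Hence $\Phi$ is nonzero on a word of length $O(d^{14})$.

**The parallel test.** For each $n$ up to this bound, compute
$$\sum_{|w|=n}\Phi(w)^2=\int_0^1\!\!\int_0^1(\alpha\otimes\alpha)^\top\Bigl(\sum_\gamma B_\gamma(t)\otimes B_\gamma(t')\Bigr)^{n}(\beta\otimes\beta)\,dt\,dt',$$
where $(\alpha,B,\beta)$ now denotes the automaton for $\Phi$. The integrand has degree at most $n$ in each variable, so interpolatory quadrature on $(n+1)^2$ rational points is exact. The weights come from a Vandermonde system and the values from matrix powering, both in NC². Accept if all these sums vanish. ∎

### D.2 Proof of Theorem 2

Let $\Phi=\Phi_{M,P}$, with the automaton of Proposition 1. On words of length at most $n$, quadrature at $n+1$ points writes $\Phi$ as a sum of $n+1$ linear RNNs of size $d$. Thus $\mathrm{mem}(n)$ and $\mathrm{bond}(n)$ are always at most $d(n+1)$.

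**Case 1: every series (1) with $1\le|z|\le2d^2$ is rational.** By Lemma 2(b), each such $z$ has a relation
$$\Phi(xz^{e_0}y)=\sum_{e<e_0}c_e\,\Phi(xz^ey)\qquad\text{for all }x,y, \tag{6}$$
where $e_0\le Cd^9$ for an absolute constant $C$. Put $L=2Cd^{11}+6d^2$.

Let $|w|>L$. Either $w$ is not reduced, or Lemma 1 gives $w=uz^ev$ with $e\ge e_0$, so that (6) applies. In both cases the Hankel row of $w$ is a linear combination of rows of smaller words. By induction, the rows of words of length at most $L$ span all rows.

The row of $w$ depends linearly on $\alpha^\top B_w$. For $|w|\le L$, this vector lies in a space of dimension $d(L+1)$. So the Hankel rank is $O(d^{12})$, and (F1) gives a rational explainer of that size. Every prime in a denominator of its output divides a denominator of one of its finitely many weights.

**Case 2: some such series $G=\int_0^1U/Q\,dt$ is not rational.** Fix its words $x,z,y$. Nonzero values of $\Phi$ are SHAP values, so Lemma 2(c) gives the statement about primes.

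Let $m=\mathrm{mem}(n)$. Some linear RNN of size $2m$ agrees with $\Phi$ on all words of length at most $n$. Its generating function on the family $xz^ey$ is $f_1/f_2$, with polynomials of degree at most $2m$ and $f_2(0)=1$. The series
$$f_2G-f_1=\int_0^1\frac{f_2U-f_1Q}{Q}\,dt$$
is nonzero, and its order is at least $(n-|x|-|y|)/|z|$. Lemma 2(a) bounds this order by $O(D^3(m+|x|+|y|+D))$. Hence $m=\Omega(n/d^{11})$ for all large $n$.

**Deciding the case.** Let $m_0=O(d^{12})$ be the rank bound from Case 1.

1. Find words $u$ whose vectors $\alpha^\top B_u$ form a $\mathbb Q$-basis of the span over all $|u|\le m_0$. To do so, repeat $m_0$ times: append each letter to the current basis words, and keep a new word when its vector is independent of those already kept. The dimension never exceeds $d(m_0+1)$.
2. Find words $v$ for the vectors $B_v\beta$ in the same way, by prepending letters.
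3. Choose a maximal nonsingular submatrix of $(\Phi(uv))$ on these words, and build the RNN described in (F1).
4. Test whether this RNN equals $\Phi$. Their difference is an integral automaton, so the zero test of Appendix D.1 applies.

All steps take polynomial time. In Case 1 the submatrix has the full Hankel rank, so the test succeeds. In Case 2 no RNN equals $\Phi$, so it fails. ∎

## E Proofs for I.I.D. Backgrounds

### E.1 The potential and the normal form (Theorem 3, part 1)

The operators $\mathbb E_i$ are commuting projections. For $T\subseteq[n]$, put
$$M_T=\prod_{i\in T}(1-\mathbb E_i)\prod_{j\notin T}\mathbb E_j\,M.$$
Then $V(S)=\sum_{T\subseteq S}M_T(x)$, so $\phi_i=\sum_{T\ni i}M_T/|T|$. The potential $\Psi=\sum_{T\ne\emptyset}M_T/|T|$ satisfies
$$\phi_i=(1-\mathbb E_i)\Psi,\qquad\Psi=\sum_i\mathbb E_1\cdots\mathbb E_{i-1}\phi_i. \tag{7}$$
The second identity follows from the first by telescoping, since $\Psi$ has mean zero.

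These identities convert representations in both directions. Given matrices $C_\sigma$ for $\Psi$, use $C_\sigma-\bar C$ at the dot, together with the block construction of Appendix C.1. Given matrices $C_\sigma,C_{\dot\sigma}$ for $\Phi_{M,P}$, the matrices
$$\begin{pmatrix}\bar C&C_{\dot\sigma}\\0&C_\sigma\end{pmatrix}$$
compute $\Psi$ in their upper right block. Each conversion doubles the size. It works for linear RNNs and, position by position, for TTs.

If memory is finite, then $g=\Psi$ is a linear RNN, and $M-\sum_i(1-\mathbb E_i)g=M_\emptyset$ depends only on the length. Conversely, if $M$ has the stated form, then $M_T=|T|\,g_T$ for all $T\ne\emptyset$. Hence $\phi_i=(1-\mathbb E_i)g$, which a linear RNN computes. ∎

### E.2 The fixed-length gap (Theorem 3, part 2)

By Appendix E.1, it suffices to study the ranks of $\Psi$ across cuts. Constants below depend on $M$ and $\mu$.

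**Changing basis.** Choose a rational basis $\psi_0=1,\psi_1,\dots$ of the functions on $\Sigma$, with $\psi_\gamma$ of mean zero for $\gamma\ne0$. Write $A_\sigma=\sum_\gamma\psi_\gamma(\sigma)C_\gamma$. In the product basis, $M$ has coefficients $F(w)=a^\top C_wb$. Let $k(w)$ count the nonzero letters of $w$. Then $\Psi$ has coefficients $F(w)/k(w)$, read as $0$ when $k(w)=0$. A change of basis on each leg preserves ranks.

**Reducing to finitely many blocks.** Apply (F4) to the matrices $\xi\zeta^{k(\gamma)}C_\gamma$ over $\mathbb Q[\xi,\zeta]$, and compare coefficients. Every $C_w$ is then a combination of matrices of words $z_1^{e_1}\cdots z_f^{e_f}$ that have the same length and the same $k$ as $w$. At any cut, we may therefore keep only such words as rows and columns.

Classify exponent vectors by which entries are below $r$, and by the values of those entries. Call the other entries *free*. A row class and a column class form a *block*, and there are finitely many blocks. At each cut, the rank lies between the maximum and the sum of the ranks of the blocks.

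Fix a block, and let $\mathbf e$ list its free row and column exponents. By the Jordan form, $F=\sum_\chi p_\chi(\mathbf e)\chi(\mathbf e)$ is an exponential polynomial on the block. The function $k$ is affine in $\mathbf e$. A *row direction* is an integer vector, supported on the free row exponents, that preserves the length and increases $k$. Define column directions likewise.

**Blocks of bounded rank.** If there is no row direction, all rows of a given length have the same number of nonzero letters. Division by $k$ then only rescales columns, so the rank is at most $r$. The same holds if there is no column direction.

If both directions exist, then $k>0$ throughout the block. If, in addition, $k$ divides every $p_\chi$, then $F/k$ is a fixed exponential polynomial. It is a sum of boundedly many products of a row function and a column function, so its rank is bounded.

If all blocks are of these kinds, then $\mathrm{bond}(n)=O(1)$.

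**Blocks of linear rank.** Otherwise some block has a row direction $\delta$, a column direction $\delta'$, and a character $\chi_0$ with $k\nmid p_{\chi_0}$. Scale $\delta$ and $\delta'$ so that both increase $k$ by the same amount $q$. Put $\lambda=\chi_0(\delta')$. The coefficient of $\lambda^j$ in $F(\mathbf e+j\delta')$ is the polynomial in $j$
$$\Theta(\mathbf e,j)=\sum_{\chi:\ \chi(\delta')=\lambda}\chi(\mathbf e)\,p_\chi(\mathbf e+j\delta').$$
Define $\omega(\mathbf e)=\Theta(\mathbf e,-k(\mathbf e)/q)$. The map $\mathbf e\mapsto\mathbf e-(k(\mathbf e)/q)\delta'$ projects onto the hyperplane $k=0$, on which $p_{\chi_0}$ does not vanish identically. So $\omega$ is a nonzero exponential polynomial.

By (F2), for each large $N$ there is a point $\mathbf e$ with all coordinates $N+O(1)$ and $\omega(\mathbf e)\ne0$. Call $i$ *good* if $\omega(\mathbf e+i\delta)\ne0$. By (F2) again, the gaps between good integers are bounded independently of $N$.

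For a small constant $\varepsilon$ and $0\le i,j\le\varepsilon N$, the points $\mathbf e+i\delta+j\delta'$ lie in the block and belong to one length and one cut. They index a submatrix with entries
$$X_{ij}=\frac{F(\mathbf e+i\delta+j\delta')}{k(\mathbf e)+q(i+j)}.$$
Let $I$ be the set of good $i\in[0,\varepsilon'N]$, where the constant $\varepsilon'$ is much smaller than $\varepsilon$. Then $|I|=\Omega(N)$. We show that these rows are independent.

Suppose $\sum_{i\in I}c_iX_{ij}=0$ for all $0\le j\le\varepsilon N$. Clearing denominators gives an exponential polynomial in $j$ with boundedly many bases and with coefficients of degree $|I|+O(1)$. For small $\varepsilon'$, (F2) forces all its coefficients to vanish. In particular,
$$\sum_{i\in I}c_i\,\Theta(\mathbf e+i\delta,j)\prod_{i'\in I\setminus\{i\}}\bigl(k(\mathbf e)+q(i'+j)\bigr)=0$$
as a polynomial in $j$. Substituting $j=-i-k(\mathbf e)/q$ gives $c_i\,\omega(\mathbf e+i\delta)=0$, so $c_i=0$.

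The rank is thus $\Omega(N)$, at a length $cN+O(1)$ for a constant $c>0$. As $N$ varies, these lengths have bounded gaps. The upper bound $O(n)$ was shown in Appendix D.2. ∎

### E.3 Proof of Proposition 2

**(a)** Suppose memory is finite, with $g$ as in Theorem 3. Then
$$a^\top(A_\sigma-\bar A)^nb=M_{[n]}(\sigma^n)=n\,g_{[n]}(\sigma^n).$$
For $n\ge1$, the left side is $\sum_{\lambda\ne0}c_\lambda\lambda^n$, with constants $c_\lambda$ that are not all zero. For large $n$, the right side is $\sum_\lambda n\,p_\lambda(n)\lambda^n$, with polynomials $p_\lambda$. This contradicts (F2).

**(b)** Given a weighted automaton $f$ on $\{0,1\}$, put $g(x)=(2x_1-1)f(x_2\cdots x_n)$. This is a linear RNN, say with matrices $C_\sigma$. The model $M=\sum_i(1-\mathbb E_i)g$ is computed in the upper right block of the matrices
$$\begin{pmatrix}C_\sigma&C_\sigma-\bar C\\0&C_\sigma\end{pmatrix}.$$
By Theorem 3, $\phi_1(M,1y,P)=f(y)$ for every word $y$. Now apply (F5). ∎

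### E.4 The three examples

Let $g$ be conjunction, so that $g_T(x)=2^{-n}\prod_{j\in T}(2x_j-1)$.

The first model is $\sum_i(1-\mathbb E_i)g$, so its SHAP values are $g-\mathbb E_ig$. Its integrand is $\sum_{T\ni i}|T|\,g_T(x)\,t^{|T|-1}$, whose constant term is $\pm2^{-n}$.

For signed parity, $\phi_i=\Psi=M/n$. The potential has bond dimension one, and every prime occurs in a denominator.

For conjunction itself, the middle cut of $\Psi$, in the basis $\{1,2x-1\}$, contains the nonsingular Cauchy matrix $\bigl(2^{-n}/(i+j)\bigr)_{1\le i,j\le\lfloor n/2\rfloor}$. Hence $\mathrm{bond}(n)=\Theta(n)$.
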